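# On the Critical Isometry Constant of Weight Normalization for Overparameterized Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight normalization (WN) with Riemannian gradient descent is known to recover an $m\times m$ low-rank matrix from a random start when the restricted isometry constant is $O(r^2/m^3)$, where $r$ is the width of the factorization. We ask whether a dependence on the dimension is necessary, and how much width removes it. It is necessary: there is an invertible operator with isometry constant $O(r^{3/2}/m)$ on which WN, with probability close to one, never does better than the zero matrix. For rank-one targets, we prove that the critical constant is $\Theta(\min\{1,r^{3/2}/m\})$ at every width. Thus width of order $m^{2/3}$ is necessary and sufficient for a dimension-free guarantee. For any fixed rank and condition number, the same law holds when $r\le\sqrt m$. Our guarantees use a constant stepsize and shorten the saddle phase from $O(m^4/r^4)$ iterations to the optimal $O(m/r)$.

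## 1 Introduction

Guarantees for low-rank matrix sensing usually require a restricted isometry property (RIP) whose constant $\delta$ does not depend on the dimension. For example, the Burer–Monteiro formulation has no spurious local minima when $\delta<1/2$, however large the matrix is (Zhang, 2021).

The guarantee for weight normalization (WN) is different. Wei et al. (2025) write the unknown matrix as $X\Theta X^\top$, with an orthonormal direction $X\in\mathbb R^{m\times r}$ and a symmetric magnitude $\Theta$. They prove that randomly initialized Riemannian gradient descent (RGD) converges linearly, avoiding the slowdown that overparameterization causes for ordinary gradient descent (Xiong et al., 2024). For a fixed target rank and condition number, their theorem requires $\delta=O(r^2/m^3)$. This condition relaxes as $r$ grows, which they interpret as a statistical benefit of overparameterization.

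A sufficient condition cannot tell us whether this benefit belongs to the algorithm or to its analysis. If a small constant $\delta$ were enough at every width, there would be nothing for width to improve. We therefore ask:

> *How much measurement distortion can WN tolerate at width $r$, and at what width does its tolerance stop depending on the dimension?*

Our contributions are the following.

❖ **A dimension-dependent obstruction.** For every target, an explicit invertible operator with RIP constant of order $r^{3/2}/m$ keeps the iterates negative semidefinite forever.

❖ **A matching guarantee and a critical width.** Below a constant multiple of this level, RGD succeeds on every RIP operator. We prove this for any fixed rank when $r\le\sqrt m$. For rank one we determine the tolerance at all widths, and it becomes constant at $r\asymp m^{2/3}$.

❖ **The length of the saddle phase.** With a constant stepsize, the saddle phase lasts $O(m/r)$ iterations, and this order is attained. The subsequent linear rate depends on neither $m$ nor $r$.

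**Table 1.** Orders in $m$ and $r$ for a fixed target rank and condition number. Our convergence theorems start from $\Theta_0=0$.

| Result | RIP constant | Stepsize | Iterations to accuracy $\varepsilon$ |
|---|---|---|---|
| Wei et al. (2025) | $r^2/m^3$ | $r^2/m^2$ | $\frac{m^4}{r^4}+\frac{m^2}{r^2}\log\frac1\varepsilon$ |
| Wei et al. (2026, Thm. 1), modified update | $0$ | $r/m$ | $\frac{m^2}{r^2}+\frac mr\log\frac1\varepsilon$ |
| **Theorem 3.1** | $\min\{r^{3/2}/m,\sqrt{r/m}\}$ | $1$ | $\frac mr+\log\frac1\varepsilon$ |
| **Theorem 3.2**, rank one | $\min\{r^{3/2}/m,1\}$ | $1$ | $\frac mr+\log\frac1\varepsilon$ |
| **Section 4**, lower bounds | failure at $r^{3/2}/m$ | $\le1$ | $\Omega(m/r)$ |

### 1.1 Related work

**WN for low-rank problems.** WN originates with Salimans and Kingma (2016). Lion et al. (2025) analyze a polar parameterization for matrix factorization, and Wei et al. (2025) treat sensing. We use their alignment error, and our local argument follows the coupled recursion of the latter paper. Wei et al. (2026) obtain better rates for matrix factorization, that is, for $\delta=0$, by changing the direction update to follow a surrogate loss. We keep the original update.

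**RIP thresholds.** Sharp thresholds for spurious local minima of the Burer–Monteiro loss are given by Zhang et al. (2019) and Zhang (2021). Stöger and Soltanolkotabi (2021) analyze gradient descent from a small random start. All of these RIP conditions are dimension-free.

**Random subspaces.** Following a low-dimensional test subspace inside an oversampled one is standard in randomized linear algebra (Halko et al., 2011). The term $\sqrt{r/m}$ in Theorem 3.1 parallels the noise tolerance of the power method (Hardt and Price, 2014). Our decoupling argument is inspired by the auxiliary sequences of Chen et al. (2019) and Lee and Stöger (2023). Their arguments use the randomness of the measurements. Here the operator is deterministic, and we leave out directions of the initialization.

**Notational conventions.** We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_4$ for the spectral, Frobenius, nuclear and Schatten-4 norms, and $\operatorname{sym}(M)=(M+M^\top)/2$. The symmetric matrices are $\mathbb S^m$, and $\mathsf{St}(m,r)=\{X\in\mathbb R^{m\times r}:X^\top X=I\}$. Positive constants $c,C$ are absolute, and $c_p,C_p$ depend only on a failure probability $p$. Their values may change between occurrences.

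## 2 Problem formulation

The target is $A=U\Sigma U^\top\succeq0$, with $U\in\mathsf{St}(m,k)$, $\sigma_1(\Sigma)=1$ and $\sigma_k(\Sigma)=1/\kappa$. Throughout, $k\le r\le m$ and $k\le m/2$. A linear map $\mathcal M:\mathbb S^m\to\mathbb R^n$ is called **$\delta$-RIP** if
$$(1-\delta)\|W\|_F^2\le\|\mathcal M(W)\|^2\le(1+\delta)\|W\|_F^2\qquad\text{whenever }\operatorname{rank}W\le r+k+1 .$$
This is the rank used by Wei et al. (2025). WN minimizes $\frac14\|\mathcal M(X\Theta X^\top-A)\|^2$ over $X\in\mathsf{St}(m,r)$ and $\Theta\in\mathbb S^r$.

### 2.1 The algorithm and its critical constant

Let $Z_t=X_t\Theta_tX_t^\top$. By RGD we mean Algorithm 1 of Wei et al. (2025), with their magnitude stepsize $\mu=2$:
$$
\begin{aligned}
\tilde G_t&=[\mathcal M^*\mathcal M(Z_t-A)]X_t\Theta_t,\qquad G_t=\tilde G_t-X_t\operatorname{sym}(X_t^\top\tilde G_t),\\
X_{t+1}&=(X_t-\eta G_t)(I+\eta^2G_t^\top G_t)^{-1/2},\\
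\Theta_{t+1}&=\Theta_t-X_{t+1}^\top[\mathcal M^*\mathcal M(X_{t+1}\Theta_tX_{t+1}^\top-A)]X_{t+1}.
\end{aligned}
$$
The target and operator are fixed first. Then $X_0$ is drawn uniformly from $\mathsf{St}(m,r)$, and all probabilities refer to this draw. Unless stated otherwise, $\Theta_0=0$. This start is allowed by Wei et al. (2025) and is used for fine-tuning by Lion et al. (2025).

**Definition 2.1.** Fix $\eta\in(0,1/20]$. The *critical constant* $\delta^\star(m,r,k,\kappa)$ is the supremum of those $\delta\in[0,1)$ for which $\mathbb P(Z_t\to A)\ge1/2$ for every target with these parameters and every $\delta$-RIP operator.

## 3 On the tolerance of WN

### 3.1 Main results

The squared overlap of a random start with the target is measured by
$$s:=\frac{(r-k+1)^2}{mr},\qquad \frac{r}{k^2m}\le s\le\frac rm .$$

**Theorem 3.1 (any rank).** *Let $p\in(0,1)$ and $0<\eta\le1/20$. Suppose that $\mathcal M$ is $\delta$-RIP with*
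$$\delta\le\frac{c_p}{\kappa}\min\Big\{\frac{s\sqrt r}{k^{5/2}},\ \frac{\sqrt s}{k^{3/2}}\Big\}.$$
*There is a $t_0\le C_p\kappa^2(1/s+\log k)/\eta$ such that, with probability at least $1-p$,*
$$\|Z_t-A\|_F\le3\Big(1-\frac{\eta}{16\kappa^2}\Big)^{t-t_0}\qquad\text{for all }t\ge t_0. \tag{1}$$

For rank-one targets, the second term of the minimum can be replaced by a constant.

**Theorem 3.2 (rank one).** *Let $k=1$, $p\in(0,1)$ and $0<\eta\le1/20$. If $\mathcal M$ is $\delta$-RIP with*
$$\delta\le c_p\min\{1,\ r^{3/2}/m\},$$
*then (1) holds with probability at least $1-p$, with $\kappa=1$ and $t_0\le C_p\,m/(\eta r)$.*

Theorem 4.1 below gives $\delta^\star\le2400\sqrt k\,r^{3/2}/m$. Combining the three theorems yields the following answer.

**Corollary 3.3.** *For rank-one targets and all $1\le r\le m$,*
$$\delta^\star\asymp\min\{1,\ r^{3/2}/m\}$$
*with absolute constants. For every $k,\kappa$ and all $k\le r\le\sqrt m$, we have $\delta^\star\asymp r^{3/2}/m$ with constants depending only on $k$ and $\kappa$.*

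**The benefit of width is real.** At bounded width, WN tolerates only $\delta\asymp1/m$. The tolerance then grows as $r^{3/2}$. A dimension-free guarantee requires $r\gtrsim m^{2/3}$ at every fixed rank, and this width suffices at rank one.

**Sample size.** Gaussian measurements are $\delta$-RIP with high probability once $n\gtrsim mr/\delta^2$ (Candès and Plan, 2011). Theorem 3.2 therefore applies with $n\gtrsim mr+m^3/r^2$. At the critical width this is $m^{5/3}$, which is of smaller order than the number of entries of $A$. The corresponding bound of Wei et al. (2025) is $m^7/r^3\ge m^4$. Our sharpness claims concern worst-case operators, and Gaussian ones may need fewer samples.

### 3.2 A proof sketch

Let $\mathcal E=\mathcal M^*\mathcal M-\mathcal I$. The first magnitude is
$$\Theta_1=X_0^\top AX_0+X_0^\top\mathcal E(A)X_0 .$$
The signal term has size $r/m$. RIP bounds the Frobenius norm of the error term by $O(\delta)$. A random subspace spreads this error over its $r$ directions, leaving about $\delta/\sqrt r$ in each. The two terms balance at $\delta=r^{3/2}/m$.

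The difficulty is that the saddle phase is long, and the subspace adapts to the error during it. For Theorem 3.1, we transport $k$ vectors linearly along the moving subspace. Their components outside $\operatorname{span}(U)$ move little relative to their growing components inside it, so their initial randomness remains useful.

For Theorem 3.2, repeated applications of $\mathcal E$ are no longer negligible. We compare RGD with a process whose direction is frozen at $X_0$, and show that the error of this process is spread out at every order in $\delta$. The comparison uses the Schatten-4 norm, because a product of two matrices that are small in this norm is small in Frobenius norm, where RIP applies.

## 4 A closer look at the saddle phase

Since $\Theta$ is only required to be symmetric, a small shift can make it negative definite. The direction update then moves away from the target. To produce this shift, identify $\mathbb S^m$ with $\mathbb R^{m(m+1)/2}$ by an orthonormal basis and set
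$$\mathcal M(W)=W-\gamma\operatorname{tr}(W)\,A,\qquad\gamma=\frac{\delta}{20\sqrt r\,\|A\|_F}. \tag{2}$$

**Theorem 4.1 (failure).** *For every target $A$ and $\delta\in(0,1)$, the operator (2) is invertible and $\delta$-RIP. Let $0<\eta\le1$, $\|\Theta_0\|\le2$ and $\delta|\operatorname{tr}\Theta_0|\le\sqrt r$. With probability at least $1-1200\sqrt k\,r^{3/2}/(\delta m)$,*
$$\Theta_t\prec0\quad\text{and}\quad\|Z_t-A\|_F\ge\|A\|_F\qquad\text{for all }t\ge1 .$$

The trace condition always holds for $\Theta_0=0$. When $\delta\le1/(2\sqrt r)$, it holds for every initial magnitude allowed by Wei et al. (2025), including positive definite ones.

Even without distortion, the factor $m/(\eta r)$ in the burn-in time is unavoidable.

**Proposition 4.2.** *Let $\mathcal M$ be an isometry, $\Theta_0=0$, $p\in(0,1)$ and $kr\le pm/4$. With probability at least $1-p$, we have $\|Z_t-A\|_F\ge1/2$ for all $t\le pm/(6\eta kr)$.*

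## 5 Conclusion

WN needs a dimension-dependent RIP constant unless it is heavily overparameterized. We determined this constant up to constant factors for rank-one targets at all widths, and for any fixed rank up to width $\sqrt m$. For $k\ge2$ and $\sqrt m\ll r\ll m$ our bounds do not match: they place $\delta^\star$ between the orders $\sqrt{r/m}$ and $\min\{1,r^{3/2}/m\}$. Closing this gap, and extending our convergence theorems to nonzero initial magnitudes, remain open.

## References

- E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.
- Y. Chen, Y. Chi, J. Fan and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.*, 2019.
- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
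- M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.
- K. Lee and D. Stöger. Randomly initialized alternating least squares: fast convergence for matrix sensing. *SIAM J. Math. Data Sci.*, 2023.
- K. Lion, L. Zhang, B. Li and N. He. PoLAR: polar-decomposed low-rank adapter representation. arXiv:2506.03133, 2025.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- T. Salimans and D. Kingma. Weight normalization: a simple reparameterization to accelerate training of deep neural networks. *NeurIPS*, 2016.
- D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.
- Y. Wei, L. Zhang, B. Li and N. He. On the benefits of weight normalization for overparameterized matrix sensing. arXiv:2510.01175, 2025.
- Y. Wei, L. Zhang, B. Li and N. He. Direction–magnitude decomposition for low-rank matrix optimization: faster convergence and saddle-to-saddle dynamics. arXiv:2606.31390, 2026.
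- N. Xiong, L. Ding and S. Du. How over-parameterization slows down gradient descent in matrix sensing. *ICLR*, 2024.
- R. Y. Zhang. Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime. arXiv:2104.10790, 2021.
- R. Y. Zhang, S. Sojoudi and J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *JMLR*, 2019.

## A Proof strategies and supporting lemmas

### A.1 Proof strategies

Define
$$E_t=\mathcal E(A-Z_t),\quad F_t=\mathcal E(A-X_t\Theta_{t-1}X_t^\top),\quad B_t=A+E_t,$$
$$N_t=X_t^\top AX_t,\quad\Theta_t'=X_t^\top B_tX_t,\quad\Lambda_t=\operatorname{sym}(\Theta_t'\Theta_t).$$
Since $-\tilde G_t=B_tX_t\Theta_t-X_t\Theta_t^2$, the updates become
$$-G_t=B_tX_t\Theta_t-X_t\Lambda_t\quad(t\ge0),\qquad\Theta_t=X_t^\top(A+F_t)X_t\quad(t\ge1). \tag{3}$$
Let $\Pi=I-UU^\top$, $\Phi_t=U^\top X_t$ and $\Psi_t=\Pi X_t$. The alignment error is
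$$b_t=\|(I-X_tX_t^\top)U\|_F^2=k-\|\Phi_t\|_F^2=\|\Psi_t\|_F^2-(r-k).$$
Both convergence proofs show that $b_t$ reaches $1/4$ and then apply a common local lemma.

Errors are measured in the norm $\|E\|_{(r)}=\max_{X\in\mathsf{St}(m,r)}\|EX\|_F$, the Euclidean norm of the $r$ largest singular values. It satisfies $\|E\|\le\|E\|_{(r)}$ and $\|E\|_F^2\le\frac mr\|E\|_{(r)}^2$.

### A.2 Supporting lemmas

**Lemma A.1.** *If $W\in\mathbb S^m$ has rank at most $2r$, then $\|\mathcal E(W)\|_{(r)}\le4\delta\|W\|_F$.*

In the remaining lemmas we assume $\Theta_0=0$, $\eta\le1/20$ and $\nu:=12\delta\sqrt k\le1$. In particular, $X_1=X_0$. For $t\ge1$, put
$$\nu_t=\max\{\|E_t\|_{(r)},\|F_t\|_{(r)}\},\qquad\xi_t=\|\Psi_tN_t\|_F .$$
If $\|\Theta_{t-1}\|_F\le2\sqrt k$, then Lemma A.1 gives $\|F_t\|_{(r)}\le\nu$, and (3) gives $\|\Theta_t\|_F\le2\sqrt k$. By induction,
$$\|\Theta_t\|_F\le2\sqrt k,\quad\nu_t\le\nu,\quad\|\Theta_t\|,\|\Theta_t'\|,\|B_t\|\le2,\quad\|\Lambda_t\|\le4,\quad\|G_t\|\le8. \tag{4}$$

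**Lemma A.2 (alignment).** *For $t\ge1$,*
$$b_{t+1}\le b_t-\eta\xi_t^2+24\eta\nu_t^2,\qquad\xi_t^2\ge\kappa^{-2}\sigma_k^4(\Phi_t)\,b_t .$$
*Moreover, $\|\Psi_t\Theta_t\|_F\le\xi_t+\nu$ and $\|\Psi_{t+1}\Theta_t\|_F\le3(\xi_t+\nu)$.*

**Lemma A.3 (linear phase).** *If $\delta\le c/(\kappa\sqrt k)$ and $b_{t_0}\le1/4$ for some $t_0\ge1$, then (1) holds.*

The next two lemmas control the saddle phase at any rank.

**Lemma A.4 (transport).** *For each $t\ge1$ there is a linear bijection $x\mapsto x^+$ from $\operatorname{span}(X_t)$ to $\operatorname{span}(X_{t+1})$ with the following property. Write $y=UU^\top x$ and $z=\Pi x$, and similarly for $x^+$. Let $h=X_t^\top Ax$ and $d=\max\{\|E_tx\|,\|F_tx\|,\|E_ty\|\}$. Then*
$$\|y^+\|^2\ge\|y\|^2+\eta\|h\|^2-15\eta d^2,\qquad\|z^+-z\|\le\tfrac54\eta\nu(\|h\|+d).$$

**Lemma A.5 (initialization).** *Let $\mathcal V=\operatorname{range}(X_0X_0^\top U)$ and $\zeta^2=64k^3\delta^2/(pr)$. With probability at least $1-p$, we have $\sigma_k^2(\Phi_0)\ge s_0:=c_ps$ and*
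$$\|\mathcal E(UWU^\top)\Pi x\|\le\zeta\|W\|_F\|x\|\qquad\text{for all }W\in\mathbb S^k,\ x\in\mathcal V .$$

For rank one, define the frozen process by
$$\bar\Theta_0=0,\qquad\bar E_t=\mathcal E(A-X_0\bar\Theta_tX_0^\top),\qquad\bar\Theta_{t+1}=X_0^\top\bar E_tX_0 .$$

**Lemma A.6 (frozen process).** *Let $k=1$, $r\le m/2$ and $\delta\le1/400$. With probability at least $1-p$, for all $t\ge0$,*
$$\|\bar E_t\|\le8\delta,\qquad\|\bar\Theta_t\|\le C_p\delta\,(r^{-1/2}+s),\qquad\|\bar E_tX_0\|_4\le C_p\delta\,(r^{-1/2}+s)^{1/2}.$$

## B Proofs

### B.1 Proof of Lemma A.1

Let $\ell=\lfloor(r+k+1)/2\rfloor\ge r/2$. Polarization and RIP give $|\langle\mathcal E(W),W'\rangle|\le\delta\|W\|_F\|W'\|_F$ when both ranks are at most $\ell$.

A symmetric matrix of rank at most $2r$ splits spectrally into four orthogonal pieces of rank at most $\ell$. Their Frobenius norms sum to at most twice that of the matrix. The inequality therefore extends to ranks at most $2r$, with constant $4\delta$. Apply it to $W'=\operatorname{sym}(HX^\top)$ and maximize over $\|H\|_F=1$ and $X\in\mathsf{St}(m,r)$. ∎

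### B.2 Proof of Lemma A.2

We omit the index $t$ except on $\nu_t$. By (3), both $\Psi\Theta$ and $\Psi\Theta'$ are within $\nu_t$ of $\Psi N$ in Frobenius norm. Hence $\|\Psi\Theta\|_F\le\xi+\nu_t$ and $\|\Psi\Lambda\|_F\le2(\xi+\nu_t)$.

Put $J=-\Pi G=\Pi EX\Theta-\Psi\Lambda$. Then $\|J\|_F\le2\xi+4\nu_t$ and
$$\langle\Psi,J\rangle=\langle\Psi\Theta,EX\rangle-\langle\Psi\Theta,\Psi\Theta'\rangle\le-\xi^2+3\xi\nu_t+2\nu_t^2 .$$
We have $\Psi_{t+1}=(\Psi+\eta J)T$, where $T=(I+\eta^2G^\top G)^{-1/2}$ is a contraction. Using $6\xi\nu_t\le\xi^2/2+18\nu_t^2$,
$$b_{t+1}-b_t\le2\eta\langle\Psi,J\rangle+\eta^2(8\xi^2+32\nu_t^2)\le-\eta\xi^2+24\eta\nu_t^2 .$$

With $S=\Phi\Phi^\top$, we have $\xi^2=\operatorname{tr}(\Sigma S\Sigma(S-S^2))$. The lower bound on $\xi^2$ follows from $\Sigma S\Sigma\succeq\kappa^{-2}\sigma_k^2(\Phi)I$ and $\operatorname{tr}(S-S^2)\ge\sigma_k^2(\Phi)\,b$.

Finally, (3) gives $\|G\Psi^\top\|_F\le4(\xi+\nu)$, so
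$$\|\Psi(T-I)\|_F\le\tfrac{\eta^2}2\|\Psi G^\top G\|_F\le16\eta^2(\xi+\nu).$$
Thus $\|\Psi_{t+1}-\Psi\|_F\le(4\eta+16\eta^2)(\xi+\nu)\le\xi+\nu$. The last claim follows from $\|\Theta\|\le2$. ∎

### B.3 Proof of Lemma A.3

Let $a_t=\|Z_t-A\|_F\le3\sqrt k$. Since $G_t$ is an orthogonal projection of $\tilde G_t$, we have $\|G_t\|_F\le2(1+4\delta)a_t\le4a_t$. The polar factor $X_{t+1}$ is a nearest point of $\mathsf{St}(m,r)$ to $X_t-\eta G_t$, so $\|X_{t+1}-X_t\|_F\le8\eta a_t$. It follows that $\|X_{t+1}\Theta_tX_{t+1}^\top-A\|_F\le3a_t$ and $\|F_{t+1}\|_{(r)}\le12\delta a_t$.

With $P=X_tX_t^\top$, we have $Z_t=P(A+F_t)P$ and $\|PAP-A\|_F\le2\sqrt{b_t}$. Therefore, for $t\ge1$,
$$a_t\le2\sqrt{b_t}+12\delta a_{t-1},\qquad\nu_t^2\le144\delta^2(b_t+a_{t-1}^2). \tag{5}$$

Set $\omega=4\cdot24\cdot144\,\eta\delta^2$, $L_t=b_t+\omega a_{t-1}^2$ and $\lambda=1-\eta/(16\kappa^2)$. For small $c$, we have $L_{t_0}\le1/2$. Whenever $L_t\le1/2$, we have $\sigma_k^2(\Phi_t)\ge1/2$, so Lemma A.2 and (5) give
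$$L_{t+1}\le\Big(1-\frac{\eta}{4\kappa^2}+9\omega\Big)b_t+\Big(\frac14+288\delta^2\Big)\omega a_{t-1}^2\le\lambda^2L_t .$$
Hence $\sqrt{b_t}\le\lambda^{t-t_0}$ for $t\ge t_0$. By (5), $a_{t_0}\le1+36\delta\sqrt k\le3$, and induction in (5) yields $a_t\le3\lambda^{t-t_0}$. ∎

### B.4 Proof of Lemma A.4

Omit the index $t$. Let $v=X^\top x$ and $w=(I-\eta\Lambda)^{-1}v$, and define
$$x^+=(X-\eta G)w=x+\eta BX\Theta w .$$
This is a linear bijection onto $\operatorname{span}(X_{t+1})$.

Both $\Theta v$ and $\Theta'v$ are within $d$ of $h$, so $\|\Lambda v\|\le2(\|h\|+d)$. Since $w-v=\eta(I-\eta\Lambda)^{-1}\Lambda v$,
$$\|\Theta w-h\|\le d+\frac{4\eta}{1-4\eta}(\|h\|+d)\le\tfrac14\|h\|+\tfrac54d .$$
The bound on $z^+-z=\eta\Pi EX\Theta w$ follows. Also $\|X^\top By-h\|\le d$, so
$$\langle X^\top By,\Theta w\rangle\ge\tfrac34\|h\|^2-\tfrac52d\|h\|-\tfrac54d^2\ge\tfrac12\|h\|^2-\tfrac{15}2d^2 .$$
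Now use $\|y^+\|^2\ge\|y\|^2+2\eta\langle X^\top By,\Theta w\rangle$. ∎

### B.5 Proof of Lemma A.5

Let $\Gamma$ be an $m\times k$ standard Gaussian matrix with top $r\times k$ block $\Gamma_1$. By rotation invariance, $\sigma_k(\Phi_0)$ has the law of $\sigma_k(\Gamma_1(\Gamma^\top\Gamma)^{-1/2})$, which is at least $\sigma_k(\Gamma_1)/\|\Gamma\|$. Lemma C.1, the bound $\mathbb E\|\Gamma\|\le2\sqrt m$ and Markov's inequality give the first claim with probability at least $1-p/2$.

Let $P$ be the projector onto $\Pi\mathcal V$. It has rank at most $k$, and its law is invariant under orthogonal maps of $\operatorname{span}(U)^\perp$. Hence $\mathbb EP\preceq(2k/m)I$. For an orthonormal basis $(W_i)$ of $\mathbb S^k$, Lemma A.1 gives
$$\mathbb E\sum_i\|\mathcal E(UW_iU^\top)P\|_F^2\le k^2\cdot\frac{2k}m\cdot\frac{16m\delta^2}r=\frac p2\zeta^2 .$$
The sum is at most $\zeta^2$ with probability at least $1-p/2$. Cauchy–Schwarz gives the second claim. ∎

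### B.6 Proof of Lemma A.6

Assume $\delta>0$, and write $X=X_0$ and $P=XX^\top$. Define
$$R_0=\frac{\mathcal E(A)}{4\delta},\qquad R_{j+1}=\frac{\mathcal E(PR_jP)}{4\delta},\qquad\text{so that}\qquad\bar E_t=\sum_{j=0}^t(-1)^j(4\delta)^{j+1}R_j. \tag{6}$$
By Lemma A.1, $\|R_j\|_{(r)}\le1$. This proves $\|\bar E_t\|\le8\delta$.

**Leaving out $l$ directions.** Fix $V\in\mathsf{St}(r,l)$, and put $Q=XV$ and $P'=P-QQ^\top$. Define $R_j'$ by the recursion in (6) with $P'$ in place of $P$. Again $\|R'_j\|_{(r)}\le1$, so $\|R_j'\|_F^2\le m/r$. We have
$$\|PR_jP-P'R_j'P'\|_F\le2\|PR_jQ\|_F+\|R_j-R_j'\|_{(r)},$$
and the matrix on the left has rank at most $r$. Lemma A.1 and induction give
$$\|R_j-R_j'\|_{(r)}\le2\sum_{i<j}\|PR_iQ\|_F. \tag{7}$$

**Concentration.** Given $P'$, the matrices $R_j'$ are fixed, and $Q$ is a uniform $l$-frame in $\ker P'$. This space has dimension at least $m/2+l$. Thus $\mathbb E[\|MQ\|_F^2\mid P']\le(2l/m)\|M\|_F^2$ for every $M$ determined by $P'$.

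We use three functions of $Q$. The last two are used only for $l=1$, where we write $Q=q$.

| Function | Bound on conditional mean | Lipschitz constant |
|---|---|---|
| $\Vert R_j'Q\Vert_*$ | $l\sqrt{2/r}$ | $1$ |
| $\Vert\,\lvert R_j'\rvert^{1/2}q\Vert$ | $\sqrt2\,r^{-1/4}$ | $1$ |
| $\Vert P'R_j'q\Vert$ | $\sqrt{2/m}$ | $\Vert R_j'P'\Vert$ |

The first Lipschitz bound holds because $\|R_j'\Delta\|_*\le\|R_j'\|_{(r)}\|\Delta\|_F$ when $\operatorname{rank}\Delta\le r$. The last two means use $\|R_j'\|_*\le m/\sqrt r$ and $\|P'R_j'\|_F\le1$.

For each $l\le r$, take a $1/2$-net $\mathcal N_l\subset\mathsf{St}(r,l)$ in spectral norm, with at most $5^{rl}$ elements. Put $\beta_j=K\sqrt{(j+1)s}$, where $s=r/m$. Apply Lemma C.2 with deviation $\beta_j\sqrt l$ for all $j$, $l$ and $V\in\mathcal N_l$. The total failure probability is at most
$$\sum_{j\ge0}\sum_{l\ge1}6\cdot5^{rl}e^{-cK^2(j+1)rl}\le p$$
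for a suitable $K=K(p)$. Outside this event, at every net point,
$$\|R_j'Q\|_*\le l\sqrt{2/r}+\beta_j\sqrt l, \tag{8}$$
and, when $l=1$,
$$\|PR_j'q\|\le|q^\top R_j'q|+\|P'R_j'q\|\le\frac4{\sqrt r}+2\beta_j^2+\sqrt{\frac2m}+\beta_j\|R_j'P'\|. \tag{9}$$

**Singular values of $R_jX$.** Let $\sigma_{j,l}=\sigma_l(R_jX)$ and $\bar\sigma_{j,l}^2=\frac1l\sum_{a\le l}\sigma_{j,a}^2$. The sum of the $l$ largest singular values equals $\max_V\|R_jXV\|_*$. This maximum is at most twice the maximum over $\mathcal N_l$, as one sees by taking the polar decomposition of the difference between $V$ and its nearest net point. Since $\|PR_iQ\|_F\le\sqrt l\,\bar\sigma_{i,l}$, (7) and (8) give
$$\sigma_{j,l}\le\sqrt{8/r}+\frac{2\beta_j}{\sqrt l}+4\sum_{i<j}\bar\sigma_{i,l}. \tag{10}$$
Hardy's inequality gives $\sum_l\bar\sigma_{i,l}^4\le4\sum_l\sigma_{i,l}^4$. Taking $\ell^4$ norms in $l$ therefore yields
$$\|R_jX\|_4\le3r^{-1/4}+3\beta_j+6\sum_{i<j}\|R_iX\|_4 .$$
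If nonnegative numbers satisfy $x_j\le e_j+6\sum_{i<j}x_i$ with $e_j$ nondecreasing, then $x_j\le7^je_j$ by induction. Applying this to the last display and to (10) with $l=1$,
$$\|R_jX\|_4\le3\cdot7^j(r^{-1/4}+\beta_j),\qquad\|R_jX\|\le3\cdot7^j(r^{-1/2}+\beta_j). \tag{11}$$

**The compression $X^\top R_jX$.** For $l=1$, (7) and (11) imply $\|R_j'P'\|\le4\cdot7^j(r^{-1/2}+\beta_j)$. Insert this in (9) and use (7) again:
$$\|X^\top R_jX\|\le2\max_{\mathcal N_1}\|PR_jq\|\le C\,7^j(r^{-1/2}+\beta_j^2)+4\sum_{i<j}\|X^\top R_iX\| .$$
Hence $\|X^\top R_jX\|\le C\,49^j(r^{-1/2}+\beta_j^2)$. Substitute this bound and (11) into (6). Both series converge because $49\cdot4\delta<1/2$, and they give the stated bounds. ∎

### B.7 Proof of Theorem 3.1

Work on the event of Lemma A.5. For a large absolute constant $C_0$, set
$$t_0=\lceil C_0\kappa^2(1/s_0+\log k)/\eta\rceil,\qquad\tau=\eta t_0\le C_pk\kappa^2/s .$$
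Let $\gamma$ be a small absolute constant. If the constant $c_p$ in the theorem is small enough, then
$$\rho:=\nu^2\tau\le\gamma/k,\qquad k\zeta^2\tau\le\gamma s_0,\qquad k\delta^2\le\gamma s_0. \tag{12}$$

Fix a unit vector $x_1\in\mathcal V\subset\operatorname{span}(X_1)$, and let $x_{t+1}=x_t^+$. Denote the quantities of Lemma A.4 by $y_t,z_t,h_t,d_t$, and put $Y_t=\|y_t\|^2$. Writing $x_1=X_0X_0^\top Ua$ and $S=\Phi_0\Phi_0^\top$, we get $Y_1=a^\top S^2a/a^\top Sa\ge s_0$.

**Step 1: the error acts weakly on $z_1$.** Let $g_t=\max\{\|E_tz_1\|,\|F_tz_1\|\}$. For $Z$ equal to $X_t\Theta_tX_t^\top$ or $X_t\Theta_{t-1}X_t^\top$, write
$$A-Z=UWU^\top-(Z-UU^\top ZUU^\top),\qquad\|W\|_F\le3\sqrt k .$$
The term in parentheses has rank at most $r+k$ and Frobenius norm at most $2\|\Pi Z\|_F$. With the convention $\xi_0=0$, Lemmas A.1, A.2 and A.5 give
$$g_t\le3\sqrt k\,\zeta+24\delta(\xi_t+\xi_{t-1}+\nu).$$
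Summing the first inequality of Lemma A.2 gives $\eta\sum_{t<t_0}\xi_t^2\le k+24\rho\le2k$. By (12),
$$\eta\sum_{t=1}^{t_0-1}g_t^2\le C(k\zeta^2\tau+k\delta^2)\le C\gamma s_0. \tag{13}$$

**Step 2: the accumulated error is small compared with the signal.** Fix $1\le t\le t_0$, and define
$$H_t=s_0+\eta\sum_{j=1}^{t-1}\|h_j\|^2,\qquad D=\eta\sum_{j=1}^{t-1}d_j^2 .$$
Sum the inequalities of Lemma A.4, using Cauchy–Schwarz for the second. This gives
$$\max\Big\{H_t,\ \max_{j\le t}Y_j\Big\}\le Y_t+15D,\qquad\max_{j\le t}\|z_j-z_1\|^2\le4\rho(H_t+D).$$
Also $d_j\le\nu\|y_j\|+\nu\|z_j-z_1\|+g_j$. Square and sum this inequality, and use (13) and $s_0\le H_t$. The result is $D\le C\gamma(Y_t+D)$, so $D\le Y_t/16$ for small $\gamma$. Consequently,
$$H_t\le2Y_t,\qquad\|z_t\|^2\le2+16\rho Y_t. \tag{14}$$

**Step 3: growth.** We have $\|h_t\|\|x_t\|\ge x_t^\top Ax_t\ge Y_t/\kappa$, and (14) gives $\|x_t\|^2\le2(1+Y_t)$. Therefore, for $t<t_0$,
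$$H_{t+1}-H_t\ge\frac{\eta Y_t^2}{2\kappa^2(1+Y_t)}\ge\frac{\eta H_t^2}{8\kappa^2(1+H_t)} .$$
So the sequence passes from level $H$ to level $2H$ within $9\kappa^2(1+1/H)/\eta$ steps. Summing over $H=s_0,2s_0,4s_0,\dots$ shows that $H_{t_0}\ge32k$ if $C_0$ is large enough. By (12) and (14), $Y_{t_0}\ge16k$ and $\|z_{t_0}\|^2\le Y_{t_0}/(4k)$.

The transport is linear and injective, and $x_1$ was arbitrary. Hence $\operatorname{span}(X_{t_0})$ contains a $k$-dimensional subspace on which $\|\Pi x\|^2\le\|U^\top x\|^2/(4k)$. This subspace projects bijectively onto $\operatorname{span}(U)$. Each column of $U$ is therefore within $1/\sqrt{4k}$ of $\operatorname{span}(X_{t_0})$, so $b_{t_0}\le1/4$. Lemma A.3 completes the proof. ∎

### B.8 Proof of Theorem 3.2

For $r>m/2$ the claim follows from Theorem 3.1, so assume $r\le m/2$. Write $A=uu^\top$, $\phi_t=X_t^\top u$ and $\alpha_t=\|\phi_t\|$. Fix $\gamma=10^{-3}$.

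The hypothesis gives $\delta(r^{-1/2}+s)\le2c_ps$. Apply Lemmas A.5 and A.6 with $p/2$. If the constant in the theorem is small enough, then $\delta\le\gamma$ and, with probability at least $1-p$,
$$\alpha_0^2\ge s_0,\qquad\|\bar\Theta_t\|\le\gamma\alpha_0^2,\qquad\|\bar E_tX_0\|_4\le\gamma\alpha_0\quad\text{for all }t .$$
In particular, $\|\bar\Theta_t\|_4\le\gamma\alpha_0$.

**Phase I: reaching constant overlap.** We show by induction, up to the first $t\ge1$ with $\alpha_t>\gamma$, that
$$\alpha_t\ge\alpha_0,\qquad\|X_t-X_0\|_4\le2\alpha_t,\qquad\|\Theta_{t-1}-\bar\Theta_{t-1}\|_F\le2\alpha_t^2. \tag{15}$$
This holds at $t=1$. Assume it holds at time $t$, with $\alpha:=\alpha_t\le\gamma$. Put $\phi=\phi_t$ and $D=X_t-X_0$. We repeatedly use $\|MM'\|_F\le\|M\|_4\|M'\|_4$.

For any index $j$ with $\|\Theta_j-\bar\Theta_j\|_F\le2\alpha^2$,
$$\|X_t\Theta_jX_t^\top-X_0\bar\Theta_jX_0^\top\|_F\le2\alpha^2+2\|D\|_4\|\bar\Theta_j\|_4\le3\alpha^2. \tag{16}$$
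Taking $j=t-1$ and applying Lemma A.1 gives $\|F_t-\bar E_{t-1}\|_{(r)}\le12\gamma\alpha^2$. With $\bar E=\bar E_{t-1}$, (3) gives
$$\Theta_t-\bar\Theta_t-\phi\phi^\top=X_t^\top(F_t-\bar E)X_t+2\operatorname{sym}(D^\top\bar EX_0)+D^\top\bar ED .$$
The right side has Frobenius norm at most $(12+4+32)\gamma\alpha^2$. Hence
$$\|\Theta_t-\bar\Theta_t\|_F\le2\alpha^2,\qquad\|\Theta_t-\phi\phi^\top\|\le49\gamma\alpha^2,\qquad\|\Theta_t\|\le2\alpha^2. \tag{17}$$

Now (16) applies with $j=t$, so $\|E_t-\bar E_t\|_{(r)}\le12\gamma\alpha^2$. From $E_tX_t=(E_t-\bar E_t)X_t+\bar E_tX_0+\bar E_tD$, we obtain $\|E_tX_t\|_4\le29\gamma\alpha$, and thus $\|\Theta_t'\|_4\le30\gamma\alpha$. By (3),
$$-G_t-\alpha^2u\phi^\top=u\phi^\top(\Theta_t-\phi\phi^\top)+E_tX_t\Theta_t-X_t\Lambda_t,$$
which has Schatten-4 norm at most $(49+58+60)\gamma\alpha^3$. The retraction changes $X_t-\eta G_t$ by at most $\frac12\eta^2\|G_t\|_4^2\le2\eta^2\alpha^6$ in the same norm. Therefore
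$$\|X_{t+1}-X_t-\eta\alpha^2u\phi^\top\|_4\le\tfrac13\eta\alpha^3 .$$
It follows that
$$\alpha_{t+1}\ge\alpha_t+\tfrac23\eta\alpha_t^3,\qquad\|X_{t+1}-X_t\|_4\le\tfrac43\eta\alpha_t^3\le2(\alpha_{t+1}-\alpha_t).$$
Together with (17), this proves (15) at time $t+1$. Summing the doubling times of $\alpha_t$ shows that it exceeds $\gamma$ within $C/(\eta\alpha_0^2)\le C_pm/(\eta r)$ steps.

**Phase II: reaching the linear regime.** Here $b_t=1-\alpha_t^2$. While $\alpha_t>\gamma$ and $b_t>1/4$, Lemma A.2 gives
$$\alpha_{t+1}^2-\alpha_t^2\ge\eta\gamma^4/4-24\eta\nu^2\ge\eta\gamma^4/8,$$
provided $c_p$ is small enough. So $b_t\le1/4$ after $O(1/\eta)$ further steps, and Lemma A.3 applies. ∎

### B.9 Proof of Theorem 4.1

If $\operatorname{rank}W\le r+k+1\le3r$, then
$$\|\mathcal M(W)-W\|_F\le\gamma\sqrt{3r}\,\|A\|_F\|W\|_F\le\tfrac\delta{10}\|W\|_F,$$
which proves RIP. Put $\theta=\gamma\|A\|_F^2$. Since $1\le\|A\|_F\le\sqrt r$ and $\operatorname{tr}A\le\sqrt k\|A\|_F$,
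$$\gamma,\ \theta,\ \gamma\operatorname{tr}A\le\tfrac1{20},\qquad\gamma r\theta\le\tfrac1{400}. \tag{18}$$
The operator is invertible because $\gamma\operatorname{tr}A\ne1$. Its adjoint is $W\mapsto W-\gamma\langle W,A\rangle I$. Hence, for every $Z\in\mathbb S^m$,
$$A+\mathcal E(A-Z)=\alpha A-\beta I,\qquad\alpha=1-\gamma\operatorname{tr}(A-Z),\quad\beta=\alpha\theta-\gamma\langle Z,A\rangle. \tag{19}$$

Call a pair $(X,\Theta)$ *tame* if
$$\|\Theta\|\le2,\qquad\gamma|\operatorname{tr}\Theta|\le\tfrac1{20},\qquad\operatorname{tr}(X^\top AX)\le\theta/2 .$$
For such a pair and $Z=X\Theta X^\top$, (18) gives $\alpha\in[0.9,1.1]$ and $\beta\in[0.85\theta,1.15\theta]$.

**The magnitude step.** If $(X_t,\Theta_{t-1})$ is tame, then (3) and (19) give
$$\Theta_t=\alpha N_t-\beta I,\qquad-1.15\,\theta I\preceq\Theta_t\preceq-0.3\,\theta I. \tag{20}$$
By (18), $(X_t,\Theta_t)$ is tame as well.

**The direction step.** Let $H_t=A^{1/2}X_t$, so that $\|H_t\|_F^2=\operatorname{tr}N_t$. Suppose that $(X_t,\Theta_t)$ is tame, and let $\alpha'$ be its coefficient of $A$ in (19). The multiple of the identity cancels in (3), leaving
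$$-G_t=\alpha'\big(AX_t\Theta_t-X_t\operatorname{sym}(N_t\Theta_t)\big).$$
The retraction multiplies on the right by a contraction. At $t=0$ this gives $\|H_1\|_F^2\le5.4^2\|H_0\|_F^2\le30\|H_0\|_F^2$.

If (20) holds, then $\Theta_t$ commutes with $N_t$, and
$$A^{1/2}(X_t-\eta G_t)=H_t-LH_tL',\qquad L=A^{1/2}(I-X_tX_t^\top)A^{1/2},\quad L'=-\eta\alpha'\Theta_t .$$
Both $L$ and $L'$ lie between $0$ and $I$, so $H\mapsto H-LHL'$ does not increase the Frobenius norm. Hence $\|H_{t+1}\|_F\le\|H_t\|_F$, and $(X_{t+1},\Theta_t)$ is tame.

**Conclusion.** If $\|H_0\|_F^2\le\theta/60$, then $(X_0,\Theta_0)$ and $(X_1,\Theta_0)$ are tame. By induction, (20) holds for all $t\ge1$. Then $\langle Z_t,A\rangle\le0$, so $\|Z_t-A\|_F\ge\|A\|_F$. Since $\mathbb E\|H_0\|_F^2=\frac rm\operatorname{tr}A$, Markov's inequality gives
$$\mathbb P\big(\|H_0\|_F^2>\theta/60\big)\le\frac{60\,r\operatorname{tr}A}{m\theta}\le\frac{1200\sqrt k\,r^{3/2}}{\delta m}.\qquad∎$$

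### B.10 Proof of Proposition 4.2

Here $\mathcal E=0$. For $t\ge1$ we have $\Theta_t=N_t$ and $-G_t=(I-X_tX_t^\top)AX_tN_t$. Therefore
$$\|\Phi_{t+1}\|_F\le\|\Phi_t\|_F(1+\eta\|\Phi_t\|_F^2).$$
Put $w=kr/(pm)\le1/4$. By Markov's inequality, $\|\Phi_0\|_F^2\le w$ with probability at least $1-p$. On this event, induction gives $\|\Phi_t\|_F^2\le we^{4\eta wt}\le2w$ for $t\le1/(6\eta w)$. For these $t$ we have $\|Z_t\|_F\le\|\Phi_t\|_F^2\le1/2$, whereas $\|A\|_F\ge1$. ∎

## C Other useful lemmas

**Lemma C.1.** *If $\Gamma$ is an $r\times k$ standard Gaussian matrix with $r\ge k$, then for $0<a<1$,*
$$\mathbb P\Big(\sigma_k(\Gamma)\le\frac{a(r-k+1)}{e\sqrt r}\Big)\le a .$$

For $k\ge2$ this follows from Halko et al. (2011, Proposition A.3). For $k=1$ it follows from the Chernoff bound $\mathbb P(\chi_r^2\le xr)\le(ex)^{r/2}$.

**Lemma C.2.** *Let $Q$ be uniform on $\mathsf{St}(d,l)$ with $l<d$, and let $f$ be $L$-Lipschitz in Frobenius norm. Then for $x\ge0$,*
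$$\mathbb P\big(f(Q)>\mathbb Ef(Q)+Lx\big)\le2e^{-cdx^2}.$$

This is concentration on $SO(d)$ (Meckes, 2019, Theorem 5.17), applied to the first $l$ columns.
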